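\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{On Sensing and Precoding Constant-Envelope Interference: Capacity Within a Constant and a Besicovitch Gain}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Gaussian channel is studied in which the sender observes an additive interference through Gaussian noise, sends a message, and estimates the interference from an echo. For interference made of independent blocks that are uniform on a sphere in $\R^m$, $m\ge2$, the capacity is determined for all powers and noise variances, up to an additive constant depending only on $m$. This measures how far the dirty-paper rate of Chen, Oechtering, Skoglund and Luo can be improved. Let $\sigma$, $\sigma_e$ and $\sigma_s$ be the variances of the channel noise, the observation noise and the interference. Suppose that the input power is at least $\sigma_s$ and that $\sigma\le\sigma_e\le\sigma^{1/m}\sigma_s^{1-1/m}$. For $m\ge3$, their rate is optimal up to a constant. For $m=2$, that is, for a constant envelope with independent uniform phases, the capacity exceeds it by $\frac12\log\log(2+\sigma_e/\sigma)+O(1)$. The gain comes from a precoder that packs the residual interference into a Besicovitch set, and a Kakeya maximal inequality gives the converse. Their sensing distortion is shown to be minimal, among zero-mean stationary ergodic interferences, only in the i.i.d.\ Gaussian case.
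\end{abstract}

\section{introduction}
A transmitter that senses its environment can use the measurement twice: to estimate the channel state, and to adapt its signal to that state. Integrated sensing and communication (ISAC) asks for the limits of doing both. When the state is an additive interference, the adaptation is known as writing on dirty paper. Measurements are noisy, so some interference always remains after precoding. This paper asks how much the sender can gain from knowing the shape of that remainder.

The capacity-distortion tradeoff with estimation at the transmitter was found for memoryless channels in \cite{ahmadipour}. Chen, Oechtering, Skoglund and Luo \cite{chen} gave formulas for general states and channels with imperfect state information. Their first example \cite[Sec.~VI-A]{chen} is a Gaussian channel with input power $P$, noise variance $\sigma$ and a stationary ergodic interference of variance $\sigma_s$. The sender sees the interference through noise of variance $\sigma_e$, and receives an echo with noise variance $\sigma_z$. They obtain the rate and distortion
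\begin{equation}\label{eq:R0}
R_0=\frac12\log\Big(1+\frac{P}{\sigma+\sigma_e}\Big),\qquad
D_0=\frac{\sigma_s\sigma_e\sigma_z}{\sigma_s\sigma_z+\sigma_e\sigma_s+\sigma_e\sigma_z}.
\end{equation}
They treat $R_0$ as the largest rate, and leave open whether $D_0$ is the least distortion for ergodic interference.

For $\sigma_e=0$ the law of the interference does not matter. Costa \cite{costa} applied the Gel'fand-Pinsker theorem \cite{gp} to show that Gaussian interference causes no loss, and \cite{cohenlapidoth,esz} removed the Gaussian assumption. For $\sigma_e>0$ and i.i.d.\ Gaussian interference, the capacity is obtained by replacing $\sigma_e$ in $R_0$ with $\sigma_s\sigma_e/(\sigma_s+\sigma_e)$ \cite{peng}. It is within half a bit of $R_0$ when $\sigma_e\le\sigma_s$, and its converse gives the observation to the receiver. State amplification with the same observation model was studied in \cite{tian}. Losses in other dirty-paper models were proved for several receivers \cite{khisti}, for an unknown phase \cite{grover}, and for noise supported on a difference set \cite{cohenzamir}. The last work is the closest in method, since it bounds the entropy of a mixture of translates that have small overlaps.

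A second line of work is geometric. Besicovitch \cite{besicovitch} showed that unit segments in all directions of the plane can be translated into a set of arbitrarily small area. If the segments have width $\delta$, the least area has order $1/\log(1/\delta)$. The lower bound is due to C\'ordoba \cite{cordoba}, and a matching construction is given by Keich \cite{keich}. Fefferman \cite{fefferman} connected these sets with the tangents of a circle in his work on the disc multiplier. Entropy versions of the arithmetic Kakeya problem appear in \cite{greenruzsa}. We know of no earlier channel whose capacity is governed by Besicovitch sets.

Here we take the channel of \cite{chen} with an interference that has constant energy in each block of $m$ symbols. For $m=2$ this is a complex signal of constant envelope. We determine the capacity up to a constant that depends only on $m$. The link with geometry is as follows. For $m=2$, the observation places the interference on a short arc whose direction the sender knows. The sender can translate this arc but cannot rotate it. The receiver does not know the direction, so it faces the union of all translated arcs. Subtracting an estimate of the interference centers all arcs at one point and fills a disc, which gives $R_0$ up to a constant. A Besicovitch arrangement has smaller area. In the parameter range of Corollary~\ref{cor}, it gains a doubly logarithmic term, and no code gains more. For $m\ge3$ the gain in the corresponding range is bounded. We also answer the question about $D_0$.

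Section~\ref{sec:model} fixes the model and Section~\ref{sec:main} states the results. Sections~\ref{sec:proof1} and~\ref{sec:proof2} prove the capacity and distortion theorems. Section~\ref{sec:examples} compares the capacity with two standard benchmarks. Two geometric lemmas are proved in the appendices.

\section{models and definitions}\label{sec:model}
\subsection{Notations}
Logarithms are natural unless a base is shown, and $|\cdot|$ is the Euclidean norm. Entropy, differential entropy and relative entropy are written $H$, $h$ and $D(\cdot\|\cdot)$. We write $x\lesssim y$ if $x$ is at most $y$ times a constant depending only on $m$, and $x\asymp y$ if also $y\lesssim x$. Likewise, $O(1)$ is bounded in absolute value by a constant depending only on $m$. As in \cite{chen}, the symbols $\sigma,\sigma_e,\sigma_z,\sigma_s$ denote variances.

\subsection{Models}
The channel output, the sender's observation and the echo are
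\begin{equation}\label{eq:model}
Y_i=X_i+S_i+N_i,\qquad V_i=S_i+N_{e,i},\qquad Z_i=X_i+S_i+N_{z,i}.
\end{equation}
All symbols are real. The three noises are i.i.d.\ zero-mean Gaussian with positive variances $\sigma,\sigma_e,\sigma_z$. They are independent of each other and of the interference $\boldsymbol S$. The observation $V$ is called $S_e$ in \cite{chen}.

\begin{definition}
A code of length $n$ has a uniform message $M\in\mathcal M_n$, independent of the interference and the noises, and
\begin{itemize}
\item a possibly randomized encoder $(M,V^n)\mapsto X^n$ with $\E|X^n|^2\le nP$;
\item a decoder $Y^n\mapsto\hat M$;
\item an estimator $(M,X^n,V^n,Z^n)\mapsto\hat S^n$.
\end{itemize}
A pair $(R,D)$ is achievable if some sequence of codes satisfies $\liminf\frac1n\log|\mathcal M_n|\ge R$, $\Pr\{\hat M\ne M\}\to0$ and $\limsup\frac1n\E|S^n-\hat S^n|^2\le D$. The supremum of such $R$ is $C(D)$. Without the distortion constraint it is the capacity $C$.
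\end{definition}

\begin{definition}
Let $m\ge2$. The $m$-spherical interference of variance $\sigma_s$ is obtained by concatenating independent vectors, each uniform on the sphere of radius $\sqrt{m\sigma_s}$ in $\R^m$, and shifting the sequence by an independent offset that is uniform on $\{0,\dots,m-1\}$.
\end{definition}
This process is stationary, ergodic, zero-mean and white, so it belongs to the class considered in \cite{chen}.

\section{main results}\label{sec:main}
The capacity is expressed through the normalized amplitudes
\begin{equation}\label{eq:param}
b=\sqrt{\frac P\sigma},\qquad \rho=\sqrt{\frac{m\sigma_s}{\sigma}},\qquad
c=\max\{1,\min\{b,\rho\}\},\qquad a=\min\Big\{c,\max\Big\{1,\sqrt{\frac{\sigma_e}{\sigma}}\Big\}\Big\}.
\end{equation}
Roughly, $c$ is the size of a piece of the sphere that the sender has enough power to rearrange, and $a$ is the size of its uncertainty. Put
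\begin{equation}\label{eq:Phi}
\Lambda=\frac{ac}{\rho},\qquad
\psi_m(\Lambda)=\begin{cases}\dfrac{\log(1+\Lambda)}{\Lambda},&m=2,\\[2mm] \dfrac1{1+\Lambda},&m\ge3,\end{cases}
\qquad \Phi=c^{1-m}+a^{1-m}\psi_m(\Lambda).
\end{equation}

\begin{theorem}\label{thm:cap}
For the $m$-spherical interference and all $P,\sigma,\sigma_e,\sigma_s>0$,
\begin{equation*}
C=\frac12\log\Big(1+\frac P\sigma\Big)+\frac1m\log\Phi+O(1).
\end{equation*}
The lower bound holds even under the peak constraint $X_i^2\le P$.
\end{theorem}

\begin{theorem}\label{thm:dist}
Let $\boldsymbol S$ be any zero-mean stationary ergodic process of variance $\sigma_s\in(0,\infty)$. Let $\tilde V_i$ be $S_i$ plus independent white Gaussian noise of variance $\tilde\sigma=\sigma_e\sigma_z/(\sigma_e+\sigma_z)$, and set
\begin{equation*}
D^*=\E\big(S_0-\E[S_0\mid \tilde V_i,\ i\in\mathbb Z]\big)^2 .
\end{equation*}
Then $C(D)=C$ for $D\ge D^*$, and no pair with $D<D^*$ is achievable. Moreover $D^*\le D_0$, with equality if and only if $\boldsymbol S$ is i.i.d.\ Gaussian. For the $m$-spherical interference, $D^*/D_0\to1-1/m$ as $\tilde\sigma/\sigma_s\to0$.
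\end{theorem}

The comparison with $R_0$ is sharpest in the following range.

\begin{corollary}\label{cor}
For the $m$-spherical interference, suppose that $P\ge\sigma_s$ and $\sigma\le\sigma_e\le\sigma^{1/m}\sigma_s^{1-1/m}$. Then
\begin{equation*}
C=\begin{cases}R_0+\frac12\log\log\big(2+\frac{\sigma_e}{\sigma}\big)+O(1),&m=2,\\[1mm] R_0+O(1),&m\ge3.\end{cases}
\end{equation*}
In the same range, codes that ignore $V^n$ achieve at most $R_0+O(1)$.
\end{corollary}
\begin{proof}
Here $c\asymp\rho$, $a=\sqrt{\sigma_e/\sigma}\le b$, $\Lambda\asymp a$ and $c^{1-m}\lesssim a^{-m}$. Hence $\Phi\asymp a^{-2}\log(2+a^2)$ for $m=2$, and $\Phi\asymp a^{-m}$ for $m\ge3$. Also $R_0=\log(b/a)+O(1)$. For the last claim, apply Theorem~\ref{thm:cap} with an observation noise so large that $a=c$, which gives $\Phi\le2c^{1-m}$.
\end{proof}

\begin{remark}
Thus constant-envelope interference allows a rate that exceeds both $R_0$ and the capacity without the observation by an unbounded amount. We do not evaluate the additive constants, so this is a statement about large $\sigma_e/\sigma$.
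\end{remark}

\begin{remark}
Theorem~\ref{thm:cap} is the main contribution. Theorem~\ref{thm:dist} uses standard tools. The absence of a tradeoff has the same cause as in \cite[Cor.~1]{ahmadipour}, and the limit $1-1/m$ is an instance of the MMSE dimension of \cite{wuverdu}.
\end{remark}

\section{proof of theorem \ref{thm:cap}}\label{sec:proof1}
We first reduce to a memoryless vector channel and state the two lemmas. The coding scheme and the converse follow. By scaling, take $\sigma=1$.

The offset may be assumed known. For the converse, reveal it to both terminals and pad the code to whole blocks. For the direct part, begin with a silent period whose length is $o(n)$ and tends to infinity. During this period each terminal sees the interference in Gaussian noise. A misaligned block of the interference does not have constant norm, and convolution with a Gaussian is injective on probability laws. Hence the law of large numbers, applied to each candidate alignment, identifies the offset with probability tending to one.

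In the rest of this section, $S,V,X,Y,N,N_e$ are blocks in $\R^m$. The block $S$ is uniform on the sphere $\Sigma$ of radius $\rho$. We must show that the capacity per block is
\begin{equation}\label{eq:goal}
mC=\frac m2\log(1+b^2)+\log\Phi+O(1).
\end{equation}

\emph{Cells.} Suppose that $\min\{b,\rho\}>1$, so that $c=\min\{b,\rho\}$. Choose a maximal $c/2$-separated set $\{s_j\}\subset\Sigma$, and partition $\Sigma$ into its Voronoi cells. Cell $j$ contains the points of $\Sigma$ at distance less than $c/4$ from $s_j$, and lies within distance $c/2$ of $s_j$. So its diameter is at most $c$ and its area is $\asymp c^{m-1}$. By separation, $\sum_je^{-|y-s_j|^2/c^2}\lesssim1$ for every $y\in\R^m$. Normalizing these weights gives a conditional law of the index. Gibbs' inequality then shows that, for any random index $J$ and any random vector $Y'$,
\begin{equation}\label{eq:cell}
H(J|Y')\le \frac{\E|Y'-s_J|^2}{c^2}+O(1).
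\end{equation}
Let $\bar V=\rho V/|V|$ be the point of $\Sigma$ nearest to $V$. Then
\begin{equation}\label{eq:proj}
|S-\bar V|\le 2|N_e|.
\end{equation}

The first lemma assigns an intercept $-g_K(x)$ to each slope $x$, so that the lines $t\mapsto xt-g_K(x)$ overlap heavily.

\begin{lemma}\label{lem:bes}
For each integer $K\ge2$ there is a Borel function $g_K:[0,1]\to[-K,K]$ with the following property. Let $x\in[0,1]$, $\tau$ and $\eta$ be real random variables, arbitrarily dependent, with $\E\tau^2<\infty$ and $\E|\eta|<\infty$. If $(\tau,\,x\tau-g_K(x)+\eta)$ has a density, then
\begin{equation*}
h\big(x\tau-g_K(x)+\eta\,\big|\,\tau\big)\le-\log K+\log(1+\E\tau^2)+\log\big(108+4^K\E|\eta|\big)+1 .
\end{equation*}
\end{lemma}

The second lemma limits the overlap that any choice of translations can produce.

\begin{lemma}\label{lem:max}
Suppose that $\min\{b,\rho\}>1$ and $1\le\sigma_e\le c^2$, so that $a^2=\sigma_e$. Let $J$ be the cell of $\bar V$. For nonnegative $F\in L^2(\R^m)$ define
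\begin{equation*}
F^*(v)=\sup_{x\in\R^m}\E[F(x+S+N)\mid V=v].
\end{equation*}
Then, for every $r>0$ and every cell $j$,
\begin{equation*}
\E\big[F^*(V)^2\,\big|\,|V|=r,\ J=j\big]\lesssim\max\{1,r/\rho\}^{m/2}\,\Phi\,\|F\|_2^2 .
\end{equation*}
\end{lemma}
The proofs are in Appendices~\ref{app:bes} and~\ref{app:max}.

\subsection{Direct Part}
Replacing $b$ by $b/4$ changes $a$, $c$, $\Lambda$ and $\Phi$ by bounded factors. It therefore suffices to achieve the right side of \eqref{eq:goal}, for all parameters, with symbols of amplitude at most $4b$.

\emph{Codebook Generation.} Draw the blocks of all codewords independently with the law of $W$, which is uniform on $[-b,b]^m$.

\emph{Encoding.} In each block send $X=W+f(V)$, where $f$ is a fixed precoder with $|f|\le3b$.

\emph{Decoding.} The receiver sees the memoryless channel $Y=W+\Xi$, with independent noise $\Xi=f(V)+S+N$. By the channel coding theorem, $I(W;Y)$ is achievable per block.

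\textbf{Rate analysis:} If $\min\{b,\rho\}\le1$, then $a=c=1$ and $1\le\Phi\le2$. For $b\le1$ there is nothing to prove. For $\rho\le1<b$, the choice $f=0$ gives $I(W;Y)\ge h(W)-h(S+N)\ge m\log b-O(1)$.

Now let $\min\{b,\rho\}>1$. Each precoder below comes with a cell index $J$, a function of $(S,V)$, such that $\E|\Xi-s_J|^2\lesssim c^2$. This implies $H(J|Y)=O(1)$. Indeed, for $c=b$ we apply \eqref{eq:cell}, and for $c=\rho$ there are only $O(1)$ cells. Consequently
\begin{equation}\label{eq:rate}
I(W;Y)\ge I(W;Y|J)-H(J|Y)\ge m\log b-h(\Xi|J)-O(1).
\end{equation}

\emph{1) No precoding.} Take $f=0$ and let $J$ be the cell of $S$. Since $\big||S+N|-\rho\big|\le|N|$ and $\rho>1$, polar coordinates give $h(S+N)\le(m-1)\log\rho+O(1)$. Also $H(J)\ge(m-1)\log(\rho/c)-O(1)$, and $H(J|S+N)=O(1)$ by \eqref{eq:cell}. Thus
\begin{equation}\label{eq:h0}
h(\Xi|J)=h(S+N)-H(J)+H(J|S+N)\le(m-1)\log c+O(1).
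\end{equation}
If $\sigma_e>c^2$, then $a=c$ and $\Phi\le2c^{1-m}$, and the direct part is proved. From now on assume $\sigma_e\le c^2$, so that $\sigma_e\le a^2$.

\emph{2) Centering.} Let $J$ be the cell of $\bar V$. Use orthonormal coordinates, fixed for each cell, in which $s_J=(0,\rho)\in\R^{m-1}\times\R$. Write a vector as $u=(u',u'')$ in these coordinates. Then $|\bar V'|\le c/2$ and $\bar V''\ge\rho/2$. So the slope $\xi=-\bar V'/\bar V''$ of the tangent plane at $\bar V$ satisfies $|\xi|\le c/\rho$. Consider the precoders
\begin{equation*}
f(V)=s_J-\bar V-(0,\gamma(\xi)),\qquad |\gamma|\le2c .
\end{equation*}
They satisfy $|f|\le3b$ and, by \eqref{eq:proj}, $\E|\Xi-s_J|^2\lesssim c^2$.

Put $Q=S-\bar V$. From $|S|=|\bar V|$ we get $\langle Q,\bar V\rangle=-|Q|^2/2$, that is, $Q''=\langle\xi,Q'\rangle-|Q|^2/(2\bar V'')$. Hence $\Xi-s_J=(T,B)$, where
\begin{equation}\label{eq:TB}
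T=Q'+N',\qquad B=\langle\xi,T\rangle-\gamma(\xi)+\Delta,\qquad
\Delta=N''-\langle\xi,N'\rangle-\frac{|Q|^2}{2\bar V''}.
\end{equation}
Let $w=1+a^2/\rho$, and note that $w\le1+\Lambda$. By \eqref{eq:proj},
\begin{equation}\label{eq:mom}
\E|T|^2\lesssim a^2,\qquad \E\Delta^2\lesssim w^2 .
\end{equation}
It follows that
\begin{equation}\label{eq:split}
h(\Xi|J)\le h(T)+h(B|T)\le(m-1)\log a+h(B|T)+O(1).
\end{equation}
For $\gamma=0$ we have $\E B^2\lesssim\Lambda^2+w^2\lesssim(1+\Lambda)^2$, so
\begin{equation}\label{eq:h1}
h(\Xi|J)\le(m-1)\log a+\log(1+\Lambda)+O(1).
\end{equation}
For $m\ge3$, inserting the better of \eqref{eq:h0} and \eqref{eq:h1} into \eqref{eq:rate} finishes the direct part.

\emph{3) Besicovitch precoding.} Let $m=2$ and $\Lambda\ge16w$. Set
\begin{equation*}
K=\lfloor\log_4(\Lambda/w)\rfloor\ge2,\qquad x=\frac12\Big(1+\frac{\rho\xi}{c}\Big)\in[0,1],\qquad \gamma(\xi)=2\Lambda g_K(x).
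\end{equation*}
This is admissible, because $|\gamma|\le2\Lambda K\le2\Lambda^2/w\le2c^2/\rho\le2c$. With $\tau=T/a$ and $\eta=\Delta/(2\Lambda)$, equation \eqref{eq:TB} becomes
\begin{equation*}
B=2\Lambda\big(x\tau-g_K(x)+\eta\big)-\Lambda\tau .
\end{equation*}
By \eqref{eq:mom}, $\E\tau^2\lesssim1$ and $4^K\E|\eta|\lesssim1$. The pair $(T,B)$ has a density because of $N$. Lemma~\ref{lem:bes} and \eqref{eq:split} give
\begin{equation}\label{eq:h2}
h(\Xi|J)\le\log\frac{a\Lambda}{K}+O(1).
\end{equation}

It remains to combine the three precoders for $m=2$. Put $K=0$ if $\Lambda<16w$. By \eqref{eq:rate}, \eqref{eq:h0}, \eqref{eq:h1} and \eqref{eq:h2}, the best of them achieves $\log\big(b^2(r_1+r_2+r_3)\big)-O(1)$, where
\begin{equation*}
r_1=\frac1c=\frac{w-1}{a\Lambda},\qquad r_2=\frac1{a(1+\Lambda)},\qquad r_3=\frac K{a\Lambda}.
\end{equation*}
If $\Lambda\le1$, then $\psi_2(\Lambda)/a\le2r_2$. If $\Lambda>1$, then
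\begin{equation*}
\log(1+\Lambda)\le\log2+\log w+\log(\Lambda/w)\lesssim1+(w-1)+K .
\end{equation*}
In both cases $\Phi\lesssim r_1+r_2+r_3$, as required.

\subsection{Converse}
If $\min\{b,\rho\}\le1$, then $\Phi\ge1$. If $\min\{b,\rho\}>1$ and $\sigma_e<1$, then $a=1$ and $\Lambda\le1$, so $\Phi\ge1/2$. In these cases the interference-free bound $C\le\frac12\log(1+b^2)$ suffices. If $\sigma_e>c^2$, we lower $\sigma_e$ to $c^2$. This leaves $\Phi$ unchanged and cannot decrease $C$, since the encoder may add noise to its observation. So we may assume the hypotheses of Lemma~\ref{lem:max}.

Consider a code with $n$ blocks, indexed by $i$. Let $J_i$ be the cell of $\bar V_i$, and put
\begin{equation*}
L_i=(|V_i|,J_i),\qquad U_i=(M,L^n,Y^{i-1},V_{i+1}^n).
\end{equation*}
We follow the converse of \cite{gp}, conditionally on $L^n$:
\begin{align}
I(M;Y^n)&\overset{(a)}{\le}I(M;Y^n|L^n)\notag\\
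&=\sum_{i=1}^n\big[I(M,V_{i+1}^n;Y_i|L^n,Y^{i-1})-I(V_{i+1}^n;Y_i|M,L^n,Y^{i-1})\big]\notag\\
&\overset{(b)}{=}\sum_{i=1}^n\big[I(M,V_{i+1}^n;Y_i|L^n,Y^{i-1})-I(Y^{i-1};V_i|M,L^n,V_{i+1}^n)\big]\notag\\
&\overset{(c)}{\le}\sum_{i=1}^n\big[h(Y_i|L_i)-h(Y_i|U_i)-I(U_i;V_i|L_i)\big].\label{eq:gp}
\end{align}
Step $(a)$ holds because $M$ is independent of $L^n$, and $(b)$ is Csisz\'ar's sum identity. Step $(c)$ uses $I(M,L^n,V_{i+1}^n;V_i|L_i)=0$. All terms are finite, since $Y_i$ has a finite second moment and $N_i$ is independent of $(U_i,X_i,S_i)$.

Fix $i$ and a value $u$ of $U_i$. It determines a value $l=(r,j)$ of $L_i$. Let $F$ be the square root of the density of $Y_i$ given $U_i=u$, so that $\|F\|_2=1$. The blocks are independent, so $(U_i,X_i)-V_i-(S_i,N_i)$ is a Markov chain. Therefore
\begin{align*}
-h(Y_i|U_i=u)&=2\E[\log F(Y_i)\mid U_i=u]\\
&\overset{(a)}{\le}\E[\log F^*(V_i)^2\mid U_i=u]\\
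&\overset{(b)}{\le}D(P_{V_i|U_i=u}\|P_{V_i|L_i=l})+\log\E[F^*(V_i)^2\mid L_i=l]\\
&\overset{(c)}{\le}D(P_{V_i|U_i=u}\|P_{V_i|L_i=l})+\log\Phi+\frac m2\log\max\{1,r/\rho\}+O(1).
\end{align*}
Here $(a)$ is Jensen's inequality given $(U_i,V_i,X_i)$, $(b)$ is the Donsker-Varadhan inequality, and $(c)$ is Lemma~\ref{lem:max}. Since $a\le\rho$, we have $\E\log\max\{1,|V|/\rho\}\le\E|N_e|/\rho=O(1)$. Averaging over $u$ gives
\begin{equation}\label{eq:key}
-h(Y_i|U_i)-I(U_i;V_i|L_i)\le\log\Phi+O(1).
\end{equation}

Finally, $|Y_i-s_{J_i}|\le|X_i|+2|N_{e,i}|+c/2+|N_i|$ and $1\le a\le c\le b$. The power constraint gives $\frac1n\sum_i\E|Y_i-s_{J_i}|^2\lesssim b^2$. By the Gaussian maximum entropy bound and concavity of the logarithm,
\begin{equation*}
\frac1n\sum_{i=1}^nh(Y_i|L_i)\le m\log b+O(1).
\end{equation*}
Together with \eqref{eq:gp}, \eqref{eq:key} and Fano's inequality, this proves the upper bound in \eqref{eq:goal}. \hfill\qedsymbol

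\section{proof of theorem \ref{thm:dist}}\label{sec:proof2}
The estimator can form $Z^n-X^n=S^n+N_z^n$. Given $V^n$, the pair $(M,X^n)$ is independent of $(S^n,N_z^n)$. Hence
\begin{equation*}
\tilde V_i=\frac{\sigma_zV_i+\sigma_e(Z_i-X_i)}{\sigma_e+\sigma_z},\qquad 1\le i\le n,
\end{equation*}
is a sufficient statistic for $S^n$, and it has the law stated in the theorem. For every encoder, the least distortion is thus $\frac1n\sum_i\E(S_i-\E[S_i|\tilde V^n])^2$. By stationarity and martingale convergence, this tends to $D^*$. The first claim follows.

Let $\beta=\sigma_s/(\sigma_s+\tilde\sigma)$. The estimate $\beta\tilde V_0$ has mean squared error $\beta\tilde\sigma=D_0$, so $D^*\le D_0$. Equality holds for i.i.d.\ Gaussian interference. Conversely, suppose $D^*=D_0$. By uniqueness of the orthogonal projection and stationarity, $\E[S_i\mid\tilde V_k,\ k\in\mathbb Z]=\beta\tilde V_i$ for all $i$. Hence $\E[S^n|\tilde V^n]=\beta\tilde V^n$ for all $n$. Let $p$ be the smooth positive density of $\tilde V^n$. Differentiating the Gaussian convolution gives Tweedie's formula
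\begin{equation*}
\E[S^n\mid\tilde V^n=y]=y+\tilde\sigma\nabla\log p(y).
\end{equation*}
So $\nabla\log p(y)=-y/(\sigma_s+\tilde\sigma)$, and $\tilde V^n$ is i.i.d.\ Gaussian. Dividing characteristic functions shows that $S^n$ is i.i.d.\ Gaussian as well.

For the $m$-spherical interference, the sequence $(\tilde V_i)$ determines the offset almost surely, as in Section~\ref{sec:proof1}. It is therefore enough to consider one block, of radius $\rho=\sqrt{m\sigma_s}$. Given the noisy block $\tilde V$, the direction of $S$ has the von Mises-Fisher law with concentration $\kappa=\rho|\tilde V|/\tilde\sigma$. Its mean has length $A(\kappa)=1-\frac{m-1}{2\kappa}+O(\kappa^{-2})$ as $\kappa\to\infty$ \cite{mardia}. Thus $D^*=\sigma_s\E[1-A(\kappa)^2]$. As $\tilde\sigma/\sigma_s\to0$, the ratio $|\tilde V|/\rho$ tends to one in probability, and $\Pr\{|\tilde V|<\rho/2\}$ is exponentially small in $\sigma_s/\tilde\sigma$. Hence $D^*\sim(m-1)\sigma_s\tilde\sigma/\rho^2=(1-1/m)\tilde\sigma$, while $D_0\sim\tilde\sigma$. \hfill\qedsymbol

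\section{Examples}\label{sec:examples}
This section takes $m=2$ and $\sigma=1$. For instance, let $P=\sigma_s\to\infty$ and $\sigma_e=P^\theta$ with $\theta>0$ fixed. Up to terms bounded in $P$, Theorem~\ref{thm:cap} gives
\begin{equation*}
C=\begin{cases}\frac{1-\theta}{2}\log P+\frac12\log\log P,&0<\theta\le\frac12,\\[1mm] \frac14\log P,&\theta>\frac12.\end{cases}
\end{equation*}
We now show that the usual inner and outer bounds both miss the capacity in the range of Corollary~\ref{cor}. In that range $a^2\le\rho$ and $R_0=\log(b/a)+O(1)$.

\subsection{Costa's Auxiliary Variable}
The scheme in \cite{chen} uses $U=X+\alpha V$, where $X$ is Gaussian with variance $P$ per symbol and independent of the interference and the noises. Its rate per block is $I(U;Y)-I(U;V)=h(X)-h(U|Y)$.

If $|\alpha|\ge1/2$, then $h(U|Y)\ge h(\alpha N_e)\ge2\log a-O(1)$. If $|\alpha|<1/2$, consider $Y-U=(1-\alpha)S+N-\alpha N_e$. Its density is $\lesssim1/\rho$ by \eqref{eq:gauss} in Appendix~\ref{app:max}. Also $I(Y-U;Y)\le I(S+N;Y)\le\log3$, because $P\ge\sigma_s\ge1$. Hence
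\begin{equation*}
h(U|Y)=h(Y-U)-I(Y-U;Y)\ge\log\rho-O(1)\ge2\log a-O(1).
\end{equation*}
So no choice of $\alpha$ gives more than $R_0+O(1)$ per symbol.

\subsection{Observation Shared with the Receiver}
Suppose that the receiver also knows $V$. By \eqref{eq:TB}, given $V$, the vector $S+N$ is the image of $(T,\Delta)$ under an affine map that preserves area. Since $w\le2$, \eqref{eq:mom} gives $h(S+N|V)\le\log a+O(1)$. The input $X=W$ then achieves
\begin{equation*}
\frac12I(W;Y|V)\ge R_0+\frac14\log\sigma_e-O(1).
\end{equation*}
A converse that hands $V$ to the receiver therefore permits a logarithmic gain over $R_0$, whereas the true gain is doubly logarithmic.

\section{Conclusion}
For spherical interference observed through Gaussian noise, we found the capacity up to a constant depending on the block dimension, and the least sensing distortion exactly. In the range of Corollary~\ref{cor}, the rate of \cite{chen} can be improved by a doubly logarithmic term for circles, and by only a bounded amount for higher-dimensional spheres. The exact additive constants remain open, as does the case of interference on manifolds of higher codimension.

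\appendices
\section{proof of lemma \ref{lem:bes}}\label{app:bes}
We use the binary-digit form of the Besicovitch construction, as in \cite{keich}. The $j$th digit of the slope turns a line about the abscissa $t_j$. In \cite{keich} these abscissas are equally spaced in a bounded interval. We spread them over the real line, because $\tau$ is unbounded.

Put $\varphi_j=\pi j/K$ and $t_j=\cot\varphi_j$ for $1\le j\le K-1$, and put $t_j=t_{K-1}$ for $j\ge K$. Since $\sin\varphi_j\ge2/K$, we have $|t_j|\le K$. Fix a Borel choice of binary expansion $x=\sum_{j\ge1}x_j2^{-j}$, and define
\begin{equation*}
g_K(x)=\sum_{j\ge1}x_j2^{-j}t_j,\qquad\text{so that}\qquad x\tau-g_K(x)=\sum_{j\ge1}x_j2^{-j}(\tau-t_j).
\end{equation*}

Write $\tau=\cot\varphi$ with $\varphi\in(0,\pi)$. Let $k=k(\tau)$ be the least index in $\{1,\dots,K-1\}$ with $|\varphi-\varphi_k|\le\pi/K$. For $k\le j\le K-1$ and $i=j-k+1$, we have $|\varphi-\varphi_j|\le\pi i/K$. Hence $\sin\varphi\le(1+\pi i/2)\sin\varphi_j$, and
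\begin{equation*}
|\tau-t_j|=\frac{|\sin(\varphi-\varphi_j)|}{\sin\varphi\,\sin\varphi_j}
\le\frac{\pi i}{K}\cdot\frac{1+\pi i/2}{\sin^2\varphi}\le\frac{9i^2(1+\tau^2)}{K}.
\end{equation*}
The final bound increases with $j$, so it also holds for $j\ge K$. Let $\ell=2^{-k}(1+\tau^2)/K$, and note that $\ell\ge4^{-K}$. Then
\begin{equation}\label{eq:tail}
\Big|\sum_{j\ge k}x_j2^{-j}(\tau-t_j)\Big|\le9\ell\sum_{i\ge1}i^22^{1-i}=108\,\ell .
\end{equation}

Given $\tau$, the sum over $j<k$ is one of $2^{k-1}$ numbers $z_1,\dots,z_{2^{k-1}}$, listed with repetition. Let $A=108+4^K\E|\eta|$, and define the conditional density
\begin{equation*}
q(y|\tau)=2^{1-k}\sum_{\nu=1}^{2^{k-1}}\frac1{2A\ell}\exp\Big(-\frac{|y-z_\nu|}{A\ell}\Big).
\end{equation*}
By \eqref{eq:tail}, the point $y=x\tau-g_K(x)+\eta$ is within $108\ell+|\eta|$ of some $z_\nu$. Keeping only that term,
\begin{equation*}
-\log q(y|\tau)\le\log(2^kA\ell)+\frac{108+4^K|\eta|}{A}
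=\log\frac{A(1+\tau^2)}{K}+\frac{108+4^K|\eta|}{A}.
\end{equation*}
The conditional entropy is at most $-\E\log q(y|\tau)$. Taking expectations and applying Jensen's inequality proves the lemma. \hfill\qedsymbol

\section{proof of lemma \ref{lem:max}}\label{app:max}
We adapt C\'ordoba's $L^2$ argument \cite{cordoba} from rectangles to the posterior laws of $S+N$. We use one elementary fact. Let $\Sigma'\subset\R^m$ be a round sphere of dimension $k\le m-1$ and of any radius, with its $k$-dimensional measure (counting measure if $k=0$). Its intersection with a ball of radius $t$ has measure $\lesssim t^k$. Hence
\begin{equation}\label{eq:gauss}
\int_{\Sigma'}e^{-|s-y|^2/(2\beta^2)}\,ds\lesssim\beta^k\qquad\text{for all }y\in\R^m,\ \beta>0 .
\end{equation}

\emph{The posterior.} Let $|v|=r$ and $\bar v=\rho v/r$. Given $V=v$, the density $p_v$ of $S$ on $\Sigma$ is proportional to $e^{\langle s,v\rangle/a^2}$, and hence to $\exp\big(-r|s-\bar v|^2/(2\rho a^2)\big)$. Put $\alpha=\min\{\rho,a\sqrt{\rho/r}\}$. Then
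\begin{equation}\label{eq:post}
p_v(s)\lesssim\alpha^{1-m}e^{-|s-\bar v|^2/(2\alpha^2)}.
\end{equation}
Indeed, if $\alpha<\rho$, the normalizing integral is $\gtrsim\alpha^{m-1}$. If $\alpha=\rho$, both sides of \eqref{eq:post} are $\asymp\rho^{1-m}$. With $\lambda=\max\{1,r/\rho\}^{1/2}$ we also have $\alpha\ge a/\lambda$.

\emph{Reduction to pairs.} Let $\mu$ be the law of $V$ given $|V|=r$ and $J=j$. By rotational symmetry, $\bar v$ is uniform on cell $j$ under $\mu$. Let $k_v$ be the density of $S+N$ given $V=v$, and set
\begin{equation*}
\Gamma(v_1,v_2)=\sup_z\int k_{v_1}(y)\,k_{v_2}(y-z)\,dy .
\end{equation*}
For a measurable choice of translations $x(v)$, define $\mathcal T:L^2(\R^m)\to L^2(\mu)$ by $\mathcal TF(v)=\int F(y)k_v(y-x(v))\,dy$. The kernel of $\mathcal T\mathcal T^*$ is symmetric, nonnegative and at most $\Gamma$. Schur's test gives $\|\mathcal T\|^2\le\sup_{v_1}\int\Gamma(v_1,v_2)\,d\mu(v_2)$, where $v_1$ ranges over points of norm $r$ with $\bar v_1$ in cell $j$. The expectation defining $F^*$ is continuous in $x$, so $F^*$ is an increasing limit of maxima over finite sets of translations. Each such maximum has the form $\mathcal TF$. By monotone convergence,
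\begin{equation}\label{eq:schur}
\int (F^*)^2\,d\mu\le\|F\|_2^2\,\sup_{v_1}\int\Gamma(v_1,v_2)\,d\mu(v_2).
\end{equation}

\emph{Overlap of two posteriors.} Let $d=|\bar v_1-\bar v_2|$, so $d\le c\le\rho$. We may assume $d>0$. The number $\Gamma(v_1,v_2)$ is the supremum of the density of $S_1+N_1-S_2-N_2$. Here the four vectors are independent, $S_i$ has density $p_{v_i}$, and $N_i$ is standard Gaussian. By \eqref{eq:post} and \eqref{eq:gauss} with $\beta=1$, we have $k_{v_1}\lesssim\alpha^{1-m}$. Hence $\Gamma\lesssim\alpha^{1-m}$.

For a second bound we split the law of $(S_1,S_2)$. The same argument shows that each event $\{|S_i-\bar v_i|>d/4\}$ contributes $\lesssim\alpha^{1-m}e^{-d^2/(32\alpha^2)}$ to the density. Outside these two events, $z=S_1-S_2$ satisfies $d/2\le|z|\le3\rho/2$. The angle $\omega$ between $S_1$ and $S_2$ then obeys
\begin{equation*}
\sin\omega=\frac{|z|}{\rho}\sqrt{1-\frac{|z|^2}{4\rho^2}}\ge\frac d{4\rho}.
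\end{equation*}
For such $z$, the spheres $\Sigma$ and $\Sigma+z$ meet at angle $\omega$ in a sphere of dimension $m-2$. By the coarea formula, \eqref{eq:post} and \eqref{eq:gauss}, the density of $S_1-S_2$ at $z$ is
\begin{equation*}
\frac1{\sin\omega}\int_{\Sigma\cap(\Sigma+z)}p_{v_1}(s)\,p_{v_2}(s-z)\,ds
\lesssim\frac\rho d\,\alpha^{2-2m}\alpha^{m-2}=\frac{\rho}{d\,\alpha^m}.
\end{equation*}
Convolution with the law of $N_1-N_2$ preserves this bound on the remaining part of the density. Combining the bounds, and using $\alpha\ge a/\lambda$,
\begin{equation}\label{eq:overlap}
\Gamma(v_1,v_2)\lesssim\lambda^ma^{1-m}\min\Big\{1,\frac{\rho}{ad}\Big\}+\alpha^{1-m}e^{-d^2/(32\alpha^2)} .
\end{equation}

\emph{Averaging over the cell.} The cell has area $\asymp c^{m-1}$. For fixed $v_1$ and $v_2\sim\mu$, the ratio $t=d/c\in[0,1]$ therefore has a density $\lesssim t^{m-2}$. The second term of \eqref{eq:overlap} averages to $\lesssim c^{1-m}$. The first averages to at most a constant times
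\begin{equation*}
\lambda^ma^{1-m}\int_0^1t^{m-2}\min\Big\{1,\frac1{\Lambda t}\Big\}\,dt .
\end{equation*}
The integral is at most one. For $\Lambda\ge1$, it equals $(1+\log\Lambda)/\Lambda$ if $m=2$, and is at most $1/\Lambda$ if $m\ge3$. So it is $\lesssim\psi_m(\Lambda)$ in all cases. Inserting these bounds into \eqref{eq:schur} gives $\int(F^*)^2\,d\mu\lesssim\lambda^m\Phi\|F\|_2^2$. \hfill\qedsymbol

\end{document}
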